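# Packaging on the Wrong Scale: A Fourth-Root Law for Ordered Bandits with Adaptively Chosen Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Johnson learn packaging decisions under the assumption that the expected penalty has decreasing differences in the context and the action. Passing the penalty through an increasing function changes no optimal decision, but it can destroy this assumption. We determine what such a distortion costs the learner. Let $\kappa$ be the ratio of the largest to the smallest slope of the function. Consider $K$ ordered actions, $T$ rounds, and scalar contexts chosen by an adaptive adversary, with penalties that are Hölder in the context. When $T$ and the Hölder constant are at least $K^3$, the minimax regret is

$$\min\{\kappa^{1/4},\sqrt K\}\,\sqrt{KT}$$

up to logarithmic factors. The algorithm needs to know $\kappa$ but not the distortion, which may vary with the context. The lower bound holds for a single known distortion. For a continuum of actions with Lipschitz penalties, and a Hölder constant of at least $T$, the corresponding rate is $\min\{\kappa^{1/6}T^{2/3},T^{3/4}\}$.

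## 1. Introduction

A meal-kit company must decide how much insulation to put in each box. Gong and Johnson, hereafter GJ, model this as a contextual bandit in which shipments are ordered by difficulty and packages by strength. Their Assumption 2 is *decreasing differences*: the advantage of a stronger package over a weaker one grows with the difficulty of the shipment. It implies that the optimal package is monotone in the context (their Corollary 1).

Under this assumption GJ obtain $\widetilde O(\sqrt T)$ regret for i.i.d. contexts. For adversarial contexts and Hölder penalties, they obtain $\widetilde O(K\sqrt T)$ by running EXP4 over monotone policies (their Appendix F). Without the assumption, two actions can already force regret $\Omega(T^{2/3})$ (their Theorem 4).

Decreasing differences depends on the scale on which penalties are measured. Suppose that a customer's dissatisfaction satisfies the assumption, but the firm sees only cancellations, whose probability is an increasing function of dissatisfaction. The ranking of packages is the same on both scales, yet the observed penalty need not have decreasing differences. This leads to our question:

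*How much harder is learning when decreasing differences holds only on another scale?*

We measure the distortion by the ratio $\kappa$ of its largest to its smallest slope. For adaptively chosen contexts, the regret grows as the fourth root of $\kappa$ until $\kappa$ reaches $K^2$, and then it stops growing.

### 1.1. Contributions

All results concern scalar contexts and expected penalties that are Hölder in the context.

1. **Upper bound.** We give an algorithm that, knowing $\kappa$, has regret $\widetilde O(\min\{\kappa^{1/4},\sqrt K\}\sqrt{KT})$ against any context adversary (Theorem 1). This improves the EXP4 bound by a factor $\sqrt K/\kappa^{1/4}$, up to logarithms, whenever $\kappa<K^2$. In GJ's own model, where $\kappa=1$, the improvement is $\sqrt K$.

2. **Lower bound.** No algorithm improves this rate by more than logarithmic factors against an adaptive adversary, provided that $T$ and the Hölder constant are at least $K^3$ (Theorem 2). The hard instance has a fixed expected penalty, and its contexts arrive in nondecreasing order. Corollary 2 gives the analogous rate for continuous actions.

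3. **The role of curvature.** If the distortion is affine at each context, with an unknown slope, then the dependence on $\kappa$ drops to at most $\sqrt{\log\kappa}$ (Proposition 1).

The exponent $1/4$ comes from a tradeoff. Suppose the learner keeps choosing from a range of packages that is too weak. As the context grows, the stronger package that exposes this mistake may be replaced many times. Following $N$ replacements multiplies the regret by $\sqrt N$.

If there are more replacements, their advantages accumulate, and about $N$ different packages each retain a fraction $N/\kappa$ of the full advantage. A random $1/N$ fraction of the menu then contains one of them. Searching only that fraction multiplies the regret by $(\kappa/N)N^{-1/2}$. The two costs agree at $N=\sqrt\kappa$.

### 1.2. Related Literature

**Ordered decisions.** Decreasing differences is the cardinal condition for monotone comparative statics (Topkis 1978), and single crossing is its ordinal counterpart (Milgrom and Shannon 1994). They are the cases $\kappa=1$ and $\kappa=\infty$ of our model. Han, Zhou, and Weissman (2020) study monotone optimal actions when feedback is shared across contexts and actions, and they separate i.i.d. from adversarial contexts. Chatterjee and Sen (2021) study rewards that are themselves monotone in the context. The best earlier guarantee we know for our setting, at any $\kappa$, is GJ's application of EXP4 (Auer et al. 2002).

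**Link functions.** A slope ratio also appears in generalized linear bandits. It multiplies the regret bound of Filippi et al. (2010), and Faury et al. (2020) remove it from the leading term for the logistic link. In our problem, a polynomial dependence on $\kappa$ is unavoidable in the range $\kappa\le K^2$.

**Techniques.** Our algorithm combines learners through the stationary distribution of a Markov chain, following the swap-regret reduction of Blum and Mansour (2007). Subsampling the actions when many of them are good is also a known idea; see Zhu and Nowak (2020). What we add is the dichotomy in Lemma 1 and a chain with two speeds that exploits it.

The lower bound uses the second-moment method for a hidden path, as in Arias-Castro et al. (2008), who build on the unpredictable paths of Benjamini, Pemantle, and Peres (1998). Marinov and Zimmert (2021) use an adversary that reacts to the learner's exploration. Jin (2026) shows that adaptively chosen action sets raise the regret of linear bandits even when the parameter is fixed. We take the underlying penalty $|a-\gamma(x)|$ from GJ's Theorem 3.

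## 2. Model

There are $K\ge2$ actions, $[K]=\{1,\dots,K\}$, and $T\ge2$ rounds. An unknown expected penalty $\ell:[0,1]\times[K]\to[0,1]$ is fixed in advance. In round $t$:

- An adversary, who knows $\ell$ and the past, chooses a context $x_t\in[0,1]$.
- The learner sees $x_t$ and chooses an action $a_t$.
- The learner observes a penalty $L_t\in[0,1]$. Given the past, $x_t$ and $a_t$, its mean is $\ell(x_t,a_t)$.

The regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\ell(x_t,a_t)-\min_a\ell(x_t,a)\Big).$$

As in GJ's Appendix F, we assume throughout that

$$|\ell(x,a)-\ell(y,a)|\le\Lambda|x-y|^\beta$$

for known $\Lambda\ge1$ and $\beta\in(0,1]$. Their Theorem 6 shows that regret can be linear without continuity. We treat $\beta$ as a constant, and $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(\Lambda KT)$.

**Definition 1.** *Let $\kappa\in[1,\infty]$, with $1/\infty=0$. For $a<b$, write $\delta_{ab}(x)=\ell(x,a)-\ell(x,b)$. The penalty is **$\kappa$-persistent** if, for all $a<b$ and $y\le x$,*

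$$\delta_{ab}(y)\ge0\ \Longrightarrow\ \delta_{ab}(x)\ge\delta_{ab}(y)/\kappa,\qquad
\delta_{ab}(x)\le0\ \Longrightarrow\ \delta_{ab}(y)\le\delta_{ab}(x)/\kappa .$$

Thus a stronger action keeps a fraction $1/\kappa$ of its advantage at harder contexts, and a weaker action does the same at easier contexts. For $\kappa=1$, the definition says that each $\delta_{ab}$ is nondecreasing, which is decreasing differences. For $\kappa=\infty$, it says that the sign of each $\delta_{ab}$ is nondecreasing, which is single crossing.

Definition 1 covers the distortions described in the introduction. Suppose that

$$\ell(x,a)=F_x(\ell^0(x,a)),\tag{1}$$

where $\ell^0$ has decreasing differences and every difference quotient of every $F_x$ lies in $[c,\kappa c]$ for some $c>0$. If $\delta_{ab}(y)\ge0$ and $y\le x$, then

$$\delta_{ab}(x)\ge c\,\delta^0_{ab}(x)\ge c\,\delta^0_{ab}(y)\ge\delta_{ab}(y)/\kappa.$$

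The second implication is symmetric. We prove the upper bound for all $\kappa$-persistent penalties and the lower bound within the class (1).

## 3. Algorithm and Upper Bound

By adding copies of the strongest action, we may assume that $K=2^D$. This preserves persistence and at most doubles $K$. Set

$$m=\lceil(\Lambda KT)^{1/\beta}\rceil,\qquad H=\ln(mK),\qquad J=\lceil\ln(KT)\rceil .$$

Let $\mathcal Y=\{0,1/m,\dots,(m-1)/m\}$, and let $y_t$ be the largest point of $\mathcal Y$ that is at most $x_t$. Then

$$|\ell(x_t,a)-\ell(y_t,a)|\le 1/(KT)\quad\text{for all }a.\tag{2}$$

The algorithm has one further parameter, a power of two $N\le K$.

### 3.1. Blocks and Replacement Rules

Halve $[K]$ repeatedly, and call the resulting intervals of sizes $K/2,K/4,\dots,1$ *blocks*. Every action lies in $D$ blocks. Each block $A$ has a sibling $A'$, the other half of its parent. Define

$$G_A(y)=\min_{a\in A}\ell(y,a)-\min_{b\in A'}\ell(y,b).$$

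Its positive part $G_A(y)^+$ is the minimum over $A$ less the minimum over the parent of $A$. Telescoping gives

$$\ell(y,a)-\min_b\ell(y,b)=\sum_{A\ni a}G_A(y)^+.\tag{3}$$

A *rule* for $A$ is a map $\phi:\mathcal Y\to A'\cup\{\mathrm{stay}\}$. It specifies, for each context, whether an action in $A$ should be replaced and by what. A *change* of $\phi$ is a pair of adjacent grid points at which its values differ. The *gain* of $\phi$ is

$$\Gamma_\phi(y,a)=\ell(y,a)-\ell(y,\phi(y)),\qquad a\in A,$$

with $\Gamma_\phi(y,a)=0$ when $\phi(y)=\mathrm{stay}$.

**LEMMA 1.** *Let $\ell$ be $\kappa$-persistent, let $A$ be a block, and let $g>0$. There is a rule $\phi$ for $A$, with at most $2N$ changes and nonnegative gain everywhere, such that one of the following holds.*

*(a) $\Gamma_\phi(y,a)\ge g/2$ for all $a\in A$ and all $y\in\mathcal Y$ with $G_A(y)\ge g$.*

*(b) $|A|\ge2N$, and the conclusion of (a) holds outside an initial or final segment $\mathcal Y'$ of the grid. Moreover, there is a set $U\subseteq A'$ of $N$ actions such that*

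$$\ell(y,a)-\ell(y,b)\ge\frac{Ng}{2\kappa}\qquad\text{for all }y\in\mathcal Y',\ a\in A,\ b\in U.$$

### 3.2. The Two-Speed Algorithm

The algorithm maintains a collection of *advisers*. Adviser $i$ has a block $A_i$, a target set $S_i\subseteq A_i'$, a speed $r_i$, and a class $\Phi_i$ of rules with values in $S_i\cup\{\mathrm{stay}\}$.

- Every block $A$ has a **slow adviser**. Its speed is $1$, its target set is $A'$, and its class consists of all rules with at most $2N$ changes.
- Every block with $|A|\ge2N$ also has a **fast adviser**. Its speed is $N$, and its target set consists of $J|A|/N$ independent uniform draws from $A'$, made before round 1. Its class consists of all rules into this set, or stay, with at most one change.

Below, $e_a$ is the $a$th unit vector and $p(A)=\sum_{a\in A}p(a)$.

---

**Algorithm 1** Two-Speed Replacement

Set $\eta=\sqrt{NKH/(DJT)}$. Give each adviser $i$ uniform weights on $\Phi_i$.

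**for** $t=1,\dots,T$ **do**

1. Receive $x_t$. For $v\in S_i\cup\{\mathrm{stay}\}$, let $q_{i,t}(v)$ be the normalized weight of the rules $\phi\in\Phi_i$ with $\phi(y_t)=v$.

2. Define
$$V_{i,t}(p)=\sum_{a\in A_i}\sum_{b\in S_i}p(a)\,q_{i,t}(b)\,(e_b-e_a),$$
and find a distribution $p_t$ on $[K]$ with $\sum_i r_iV_{i,t}(p_t)=0$.

3. Draw $a_t$ from $\tilde p_t=p_t+\frac1{4D}\sum_iV_{i,t}(p_t)$ and observe $L_t$.

4. Set $\hat\ell_t(a_t)=L_t/\tilde p_t(a_t)$, and $\hat\ell_t(a)=0$ for $a\neq a_t$. Define
$$\hat c_{i,t}(\mathrm{stay})=\sum_{a\in A_i}p_t(a)\hat\ell_t(a),\qquad \hat c_{i,t}(b)=p_t(A_i)\hat\ell_t(b)\quad(b\in S_i).$$

5. Multiply the weight of each $\phi\in\Phi_i$ by $\exp\{-\eta\,\hat c_{i,t}(\phi(y_t))/|A_i|\}$.

**end for**

---

Step 2 asks for a stationary distribution of a finite continuous-time Markov chain, so a solution exists. In step 3, each action belongs to the blocks of at most $2D$ advisers. Hence $\tilde p_t$ is a distribution, and

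$$\tilde p_t(b)\ge\frac{p_t(b)}2+\frac1{4D}\sum_{i:\,b\in S_i}p_t(A_i)\,q_{i,t}(b).\tag{4}$$

Step 3 is needed because fast advisers can drain probability from the actions that slow advisers want to explore. The next lemma shows that this correction is cheap, and that no choice of rules gains much against $p_t$. Put

$$B=11D^{3/2}\sqrt{HJ\,NKT}.$$

**LEMMA 2.** *Condition on the target sets. For any fixed rules $\phi_i\in\Phi_i$,*

$$\mathbb E\sum_{t}\sum_i r_i\sum_{a\in A_i}p_t(a)\,\Gamma_{\phi_i}(y_t,a)\le B+4D.\tag{5}$$

*Moreover,*

$$\mathbb E\sum_t\langle\tilde p_t-p_t,\ \ell(x_t,\cdot)\rangle\le B.\tag{6}$$

**THEOREM 1.** *Let $\ell$ be $\kappa$-persistent. Set $\mu=\max\{1,\kappa/N^2\}$ if $N<K$, and $\mu=1$ if $N=K$. Against any context adversary, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le C\mu\sqrt{NKT}\;D^{3/2}\sqrt{HJ}\,\ln T$$

*for an absolute constant $C$. If $N$ is the smallest power of two that is at least $\min\{\sqrt\kappa,K\}$, the bound is*

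$$\widetilde O\big(\min\{\kappa^{1/4},\sqrt K\}\sqrt{KT}\big).$$

The weight of a rule is a product of factors indexed by the pairs $(y,\phi(y))$. Step 1 can therefore be carried out by a forward–backward recursion whose state is the grid point, the current value, and the number of changes. Each round takes time polynomial in $m$ and $K$.

The same algorithm does much better when the distortion only changes the stakes from one context to another.

**PROPOSITION 1.** *Suppose that $\ell(x,a)=u(x)+v(x)\ell^0(x,a)$, where $\ell^0$ has decreasing differences and $1\le v(x)\le\kappa<\infty$. Let $N$ be the smallest power of two that is at least $\min\{\log_2(2\kappa T),K\}$. Then Algorithm 1 has expected regret $\widetilde O(\sqrt{KT\log(2\kappa T)})$.*

## 4. Lower Bound and Minimax Rates

**THEOREM 2.** *There is an absolute constant $c>0$ such that the following holds. Let $K\ge2$, $\kappa\in[1,\infty]$, $T\ge K^3$ and $\Lambda\ge K^3$. For every possibly randomized algorithm, there are a $\kappa$-persistent instance and an adaptive context adversary for which*

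$$\mathbb E[\mathrm{Regret}(T)]\ge c\,\frac{\min\{\kappa^{1/4},\sqrt K\}\sqrt{KT}}{(\log K)^{3/2}}.$$

*The instance has Bernoulli penalties and is of the form (1), with a single function $F$ that is known to the algorithm. The contexts satisfy $x_1\le\dots\le x_T$.*

In the construction, $F$ is steep near zero and nearly flat elsewhere. The optimal action follows a hidden increasing path and stands out only on certain contexts. Once the learner has tried it too often, the adversary moves to contexts on which it does not stand out, and the learner cannot recognize these contexts from their values. The shallow part of $F$ also carries information about the path, but too little to locate it within a window of about $\sqrt\kappa$ actions.

Theorems 1 and 2 together give the main result.

**COROLLARY 1.** *For $T\ge K^3$ and $\Lambda\ge K^3$, the minimax expected regret against adaptive context adversaries is*

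$$\widetilde\Theta\big(\min\{\kappa^{1/4},\sqrt K\}\sqrt{KT}\big),$$

*both over $\kappa$-persistent penalties and over penalties of the form (1).*

In this range of $T$ and $\Lambda$, GJ's EXP4 bound is therefore optimal up to logarithms when $\kappa\ge K^2$. Single crossing and decreasing differences both make the optimal action monotone, but their minimax rates differ by a factor $\sqrt K$.

**COROLLARY 2.** *Let the action set be $[0,1]$ and let $\Lambda\ge T$. Over $\kappa$-persistent penalties that are 1-Lipschitz in the action, the minimax expected regret against adaptive context adversaries is*

$$\widetilde\Theta\big(\min\{\kappa^{1/6}T^{2/3},\,T^{3/4}\}\big).$$

## 5. Conclusion

With adaptively chosen contexts, measuring penalties on the wrong scale multiplies the regret by the fourth root of the distortion, up to a cap of $\sqrt K$. We have not matched the logarithmic factors, and we have not determined the rate for $T<K^3$ or the cost of not knowing $\kappa$. Our lower bound uses the adversary's adaptivity. For i.i.d. or oblivious contexts Theorem 1 still applies, but we do not claim that its dependence on $\kappa$ is optimal there.

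## References

Arias-Castro E, Candès EJ, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. *Annals of Statistics* 36(4).

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Benjamini I, Pemantle R, Peres Y (1998) Unpredictable paths and percolation. *Annals of Probability* 26(3).

Blum A, Mansour Y (2007) From external to internal regret. *Journal of Machine Learning Research* 8.

Bubeck S, Cesa-Bianchi N (2012) Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* 5(1).

Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Faury L, Abeille M, Calauzènes C, Fercoq O (2020) Improved optimistic algorithms for logistic bandits. *ICML*.

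Filippi S, Cappé O, Garivier A, Szepesvári C (2010) Parametric bandits: The generalized linear case. *NeurIPS*.

Gong EXY, Johnson M. How not to overpackage: AI for sustainability in HelloFresh's service supply chain.

Han Y, Zhou Z, Weissman T (2020) Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

Jin T (2026) Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Marinov TV, Zimmert J (2021) The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

Milgrom P, Shannon C (1994) Monotone comparative statics. *Econometrica* 62(1).

Topkis DM (1978) Minimizing a submodular function on a lattice. *Operations Research* 26(2).

Zhu Y, Nowak R (2020) On regret with multiple best arms. *NeurIPS*.

## Appendix A: Proof of Theorem 1

*Proof of Theorem 1.* For $g\in(0,1]$, define

$$X(g)=\sum_{t=1}^T\sum_Ap_t(A)\,\mathbf 1\{G_A(y_t)\ge g\},$$

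where $A$ ranges over all blocks. We always have $X(g)\le DT$.

Fix $g\ge1/T$ and apply Lemma 1 to every block. The resulting rules and sets depend only on $\ell$ and $g$. For a block in case (b), the target set of its fast adviser misses $U$ with probability

$$(1-N/|A|)^{J|A|/N}\le e^{-J}\le1/(KT).$$

Fewer than $K$ blocks have fast advisers. So with probability at least $1-1/T$, no such miss occurs. Condition on target sets with this property.

Assign to each slow adviser the rule from Lemma 1. For a block in case (b), assign to its fast adviser the rule that takes a fixed value in $S_i\cap U$ on $\mathcal Y'$ and stays elsewhere. Assign to every other fast adviser the rule that always stays.

All these rules have nonnegative gain. Whenever $G_A(y)\ge g$, either the slow rule for $A$ gains at least $g/2$, or the fast rule has speed-weighted gain at least $N^2g/(2\kappa)$. If $N=K$, case (b) cannot occur. In every case,

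$$\sum_{i:\,A_i=A}r_i\,\Gamma_{\phi_i}(y,a)\ge\frac g{2\mu}\mathbf 1\{G_A(y)\ge g\}\qquad(a\in A,\ y\in\mathcal Y).$$

By (5), the conditional expectation of $X(g)$ is at most $2\mu(B+4D)/g$. Removing the conditioning gives

$$\mathbb EX(g)\le\frac{2\mu(B+4D)}g+D.$$

By (3),

$$\sum_t\Big(\langle p_t,\ell(y_t,\cdot)\rangle-\min_a\ell(y_t,a)\Big)=\int_0^1X(g)\,dg.$$

Splitting the integral at $1/T$ bounds its expectation by $2D+2\mu(B+4D)\ln T$. Replacing $y_t$ by $x_t$ adds at most $2/K$, by (2). Replacing $p_t$ by $\tilde p_t$ adds at most $B$, by (6). Since $B\ge4D$, the expected regret is $O(\mu B\ln T)$.

For the stated choice of $N$, we have $\mu=1$ and $N\le2\min\{\sqrt\kappa,K\}$. □

## Appendix B: Proof of Theorem 2

*Proof of Theorem 2.* Put $W=\min\{K,\sqrt{\kappa/3}\}$. For $T\ge K$, every algorithm has expected regret $\Omega(\sqrt{KT})$ on some $K$-armed Bernoulli bandit (Auer et al. 2002; see Bubeck and Cesa-Bianchi 2012). Such an instance ignores the context, so it has the form (1) with $F$ the identity. This settles the case $W<112$.

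Assume $W\ge112$. Let $d$ be the largest integer with $(d/2+1)2^d\le W$, and set

$$n=2^d,\qquad w=(d/2+1)n,\qquad \nu=\lfloor K/w\rfloor,\qquad \tau=\Big\lfloor\frac T{\nu n^2}\Big\rfloor,$$

$$\Delta=\frac1{30\sqrt{d\tau}},\qquad \varepsilon=\frac\Delta{w^2}.$$

Then $d\ge5$ and $2n\le w\le dn$. Maximality of $d$ gives $n>W/(d+3)\ge W/(2d)$. Since $\nu n^2\le Kn/2\le T$,

$$\tau\ge\frac T{2\nu n^2}\ge\frac T{Kn}.\tag{7}$$

Together with $T\ge K^3$, this gives $\Delta\le1/30$ and $\varepsilon K\le1/30$.

Divide the first $\nu n^2\tau$ rounds into $\nu$ *games*. A game has $n$ *stages*, a stage has $n$ *batches*, and a batch has $\tau$ rounds. Any remaining rounds use the context $1$ and contribute nonnegative regret. For use in Corollary 2, we let the algorithm choose real actions in $[1,K]$. This can only help it, because the optimal action will be an integer at every presented context.

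**The hidden path.** Each game uses independent randomness. Game $u$ uses the $w$ actions starting at $o=(u-1)w+1$. Index its stages by $i\in\{0,\dots,n-1\}$, with binary expansion $i_1\cdots i_d$, most significant digit first. Draw a fair bit $\sigma_v$ for every binary string $v$ of length less than $d$, and set

$$s(i)=\sum_{j=1}^d2^{d-j}\sigma_{i_1\cdots i_{j-1}}.$$

Let $j(i)$ be the length of the longest common prefix of $i$ and $i+1$. The first $j(i)+1$ digits of $s(i)$ and $s(i+1)$ agree, so $|s(i+1)-s(i)|<2^{d-j(i)-1}$. Define

$$h(0)=0,\qquad h(i+1)=h(i)+2^{d-j(i)-1},\qquad \pi(i)=o+h(i)+s(i).$$

The path $\pi$ is increasing. Exactly $2^j$ indices have $j(i)=j$, so $h(n-1)=dn/2$. Hence $o\le\pi(i)\le o+w-1$.

**The instance.** Take the points $k/(2\nu n^2)$ for $k=1,\dots,2\nu n^2$. There are at most $K^2$ of them. Group them into consecutive pairs, and assign the pairs to the batches in increasing order.

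At both points of a pair in stage $i$, set $\gamma=\pi(i)$. Use an independent fair coin to label one point *on* and the other *off*. Set $f=0$ at the on point and $f=1$ at the off point. Interpolate $f$ and $\gamma$ linearly, and extend them as constants to the left of the first point. Define

$$\ell^0(x,a)=f(x)+|a-\gamma(x)|,\qquad F(z)=\tfrac12-\Delta(1-2z)^++\varepsilon z,\qquad \ell=F\circ\ell^0,$$

and let $L_t$ be Bernoulli with mean $\ell(x_t,a_t)$.

The function $\gamma$ is nondecreasing, so $\ell^0$ has decreasing differences. The slopes of $F$ are $\varepsilon$ and $\varepsilon+2\Delta$, and their ratio is $1+2w^2\le\kappa$. Thus $\ell$ has the form (1).

Since $0\le\ell^0\le K$, every mean lies within $1/30$ of $1/2$. The function $F$ is $3\Delta$-Lipschitz, and the changes in $f$ and $\gamma$ between adjacent points total at most $K$. Therefore $\ell$ is $3\Delta K^3$-Lipschitz in $x$, which implies the Hölder condition.

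**The adversary.** For an integer $k$, say that round $t$ *hits* $(i,k)$ if it belongs to stage $i$ of the current game and $|a_t-k|<1/2$. At the start of a batch in stage $i$, the adversary counts the earlier hits of $(i,\pi(i))$. It presents the on point throughout the batch if this count is below $16\tau$, and the off point otherwise. The contexts are nondecreasing.

We bound the regret averaged over the instance, so we may assume that the algorithm is deterministic. Fix a game and condition on the history before it. That history is independent of this game's path and labels.

Given $\pi$, the history determines whether the next batch is on or off. The labels of that batch's pair have not yet been used. After averaging over the labels, the presented point is therefore uniform on its pair, independently of $\pi$ and the history.

**Removing the shallow slope.** For a round $t$ in stage $i$, define

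$$\alpha_t^\pi=\mathbf 1\{\text{the batch is on}\}\,(1-2|a_t-\pi(i)|)^+,\qquad q_t=\tfrac12+\varepsilon|a_t-o|.$$

For each $\pi$, the quantity $\alpha^\pi_t$ is a function of the transcript up to and including $a_t$. On any transcript, it is nonzero in at most $17\tau$ rounds of each stage. We compare three laws for the transcript of the game:

- $\mathbb P^*_\pi$ is the true law given $\pi$.
- $\mathbb P_\pi$ is the law under which $L_t$ has mean $q_t-\Delta\alpha_t^\pi$.
- $\mathbb Q$ is the law under which $L_t$ has mean $q_t$.

Under all three, each batch presents a uniform point of its pair, and every Bernoulli variance is at least $1/5$. The means under $\mathbb P^*_\pi$ and $\mathbb P_\pi$ differ by

$$\varepsilon\,\big|f(x_t)+|a_t-\pi(i)|-|a_t-o|\big|\le\varepsilon w.$$

The chain rule and the bound $D_{\rm KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ give

$$D_{\rm KL}(\mathbb P^*_\pi\|\mathbb P_\pi)\le5n^2\tau\varepsilon^2w^2\le5\tau\Delta^2\le\frac1{180}.$$

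By Pinsker's inequality,

$$\mathrm{TV}(\mathbb P_\pi^*,\mathbb P_\pi)\le1/8.\tag{8}$$

**The second moment.** The likelihood ratio of $\mathbb P_\pi$ to $\mathbb Q$ is

$$R_\pi=\prod_t\Big(1-\Delta\alpha_t^\pi\,\frac{L_t-q_t}{q_t(1-q_t)}\Big).$$

Let $\pi'$ be an independent copy of $\pi$, and let $Z=|\{i:\pi(i)=\pi'(i)\}|$. Under $\mathbb Q$, the round-$t$ factor of $R_\pi R_{\pi'}$ has conditional mean

$$1+\frac{\Delta^2\alpha_t^\pi\alpha_t^{\pi'}}{q_t(1-q_t)}\le\exp\{5\Delta^2\alpha_t^\pi\alpha_t^{\pi'}\}.$$

Hence $R_\pi R_{\pi'}\exp\{-5\Delta^2\sum_t\alpha_t^\pi\alpha_t^{\pi'}\}$ has expectation at most one. The product $\alpha_t^\pi\alpha_t^{\pi'}$ vanishes in stages where the paths differ, so its sum is at most $17\tau Z$. Consequently,

$$\mathbb E_{\mathbb Q}[R_\pi R_{\pi'}]\le e^{\lambda Z},\qquad\lambda=85\tau\Delta^2\le\frac1{10d}.\tag{9}$$

The paths agree at $i$ exactly when their bits agree on all $d$ proper prefixes of $i$. Conditioning on the bits at the root shows that $Z$ has generating function $\Psi_d$, where

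$$\Psi_0(z)=z,\qquad\Psi_{j+1}(z)=\tfrac12\big(1+\Psi_j(z)^2\big).$$

Write $\Psi_j(e^\lambda)=1+\theta_j$. Then $\theta_0\le1/(4d)$ and $\theta_{j+1}=\theta_j+\theta_j^2/2$. It follows that $1/\theta_{j+1}\ge1/\theta_j-1/2$, and so $\theta_j\le1/(2d)$ for $j\le d$. Since $\Psi_{j+1}'=\Psi_j\Psi_j'$,

$$\mathbb E[Ze^{\lambda Z}]=e^\lambda\Psi_d'(e^\lambda)\le\Big(1+\frac1{2d}\Big)^{d+1}<4.\tag{10}$$

**The regret.** Call $(i,k)$ *heavy* if it is hit at least $16\tau$ times during the game. The set $\mathcal H$ of heavy pairs depends only on the transcript, and $|\mathcal H|\le n^2/16$.

Let $\chi$ be the number of stages with $(i,\pi(i))\in\mathcal H$, and set $M_{ik}=\mathbb E_\pi[R_\pi\mathbf 1\{\pi(i)=k\}]$. By Cauchy–Schwarz, (9) and (10),

$$\begin{aligned}
\mathbb E_\pi\mathbb E_{\mathbb P_\pi}[\chi]&=\mathbb E_{\mathbb Q}\sum_{(i,k)\in\mathcal H}M_{ik}
\le\frac n4\Big(\mathbb E_{\mathbb Q}\sum_{i,k}M_{ik}^2\Big)^{1/2}\\
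&=\frac n4\Big(\mathbb E_{\pi,\pi'}\big[Z\,\mathbb E_{\mathbb Q}[R_\pi R_{\pi'}]\big]\Big)^{1/2}\le\frac n2 .
\end{aligned}$$

By (8), the expectation of $\chi$ under the true law is at most $5n/8$. So in expectation at least $3n/8$ stages have $(i,\pi(i))\notin\mathcal H$.

Every batch of such a stage is on. At least $(n-16)\tau\ge n\tau/2$ of its rounds fail to hit $(i,\pi(i))$, and each of them has regret at least $F(1/2)-F(0)\ge\Delta$. Summing over the games, the expected regret is at least

$$\nu\cdot\frac{3n}8\cdot\frac{n\tau}2\cdot\Delta=\frac{\nu n^2\sqrt\tau}{160\sqrt d}\ge\frac{\sqrt{nKT}}{320\,d}\ge\frac{\sqrt{WKT}}{460\,d^{3/2}}.\tag{11}$$

Here we used (7), $\nu\ge K/(2dn)$ and $n\ge W/(2d)$. Some fixed instance attains at least this average. Since $d\le\log_2K$, the theorem follows. □

**Remark.** When $W\ge112$ and $T\ge K^8$, the construction can be put in GJ's packaging form. Give action $a$ the material cost $a/(8K)$, and declare a failure when a uniform random variable is at most $\ell(x,a)+x/8-a/(8K)$. By (7), $\Delta\le1/(30K^3)$, so the failure probability increases in $x$ and decreases in $a$. The instance thus has their conditional one-sided feedback.

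Take the penalty to be half the sum of the material cost and the failure indicator. Its mean is $x/16+\ell(x,a)/2$, which is $\kappa$-persistent. The proof applies to the failure indicators after adding the known term $x_t/8-a_t/(8K)$ to $q_t$, since all variances remain at least $1/5$. The bound (11) is halved.

## Appendix C: Proof of Corollary 2

*Proof of Corollary 2.* We may assume that $T$ is large. Set

$$\kappa'=\min\{\kappa,\sqrt T\},\qquad K=\big\lfloor(T/\sqrt{\kappa'})^{1/3}\big\rfloor.$$

The claimed rate equals $(\kappa')^{1/6}T^{2/3}$.

For the upper bound, run Algorithm 1 on $K$ equally spaced actions. Discretization costs $O(T/K)$, which is of the claimed order. If $\kappa\le\sqrt T$, Theorem 1 contributes $\widetilde O(\kappa^{1/4}\sqrt{KT})=\widetilde O(\kappa^{1/6}T^{2/3})$. Otherwise it contributes $\widetilde O(K\sqrt T)=\widetilde O(T^{3/4})$.

For the lower bound, use Appendix B with $\kappa'$ in place of $\kappa$. We have $\Lambda\ge T\ge K^3$. Also $K\ge\lfloor T^{1/4}\rfloor$, so $W=\sqrt{\kappa'/3}$.

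Suppose first that $W\ge112$. By (7), $\tau\ge K^2\sqrt{\kappa'}/n\ge K^2$. After $[1,K]$ is rescaled to $[0,1]$, the Lipschitz constant in the action is at most $3\Delta K\le1$. The bound (11), which was proved for real actions, is of order $(\kappa')^{1/6}T^{2/3}/(\log T)^{3/2}$ or larger.

If $W<112$, then $\kappa'$ is bounded. GJ's Theorem 3 gives regret $\Omega(T^{2/3})$ with i.i.d. uniform contexts, on instances whose expected penalty is, up to a constant shift, a small multiple of $|a-\gamma(x)|$ with $\gamma$ nondecreasing and 2-Lipschitz. These instances belong to our class. □

## Appendix D: Proof of Lemma 1

*Proof of Lemma 1.* Definition 1 is invariant under reversing both orders, so we may assume that $A'$ lies to the right of $A$. If no grid point has $G_A(y)\ge g$, the rule that always stays satisfies (a).

Otherwise, let $z_1$ be the smallest such point. Given $z_j$, choose $b_j\in\arg\min_{b\in A'}\ell(z_j,b)$. Let $z_{j+1}$ be the smallest grid point $y>z_j$ with

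$$G_A(y)\ge g\qquad\text{and}\qquad\min_{a\in A}\ell(y,a)-\ell(y,b_j)<g/2.\tag{12}$$

Stop when there is no such point or when $2N$ pairs $(z_j,b_j)$ have been defined. Let $k$ be the number of pairs.

Subtracting the two inequalities in (12) gives

$$\ell(z_{j+1},b_j)-\ell(z_{j+1},b_{j+1})>g/2.\tag{13}$$

This forces $b_{j+1}>b_j$. Indeed, $b_j$ is at least as good as every smaller action of $A'$ at $z_j$, and by persistence it remains so at $z_{j+1}$.

Now let $a\in A$ and $y\ge z_j$. We have $\ell(z_1,a)-\ell(z_1,b_1)\ge g$. Apply persistence to this inequality and to (13) for each index below $j$. Summing along $a<b_1<\dots<b_j$ yields

$$\ell(y,a)-\ell(y,b_j)\ge\frac{jg}{2\kappa}.\tag{14}$$

Let $\phi$ stay below $z_1$, equal $b_j$ on $[z_j,z_{j+1})$ for $j<k$, and equal $b_k$ from $z_k$ onward. It has at most $2N$ changes, and its gain is nonnegative by (14).

At $z_j$ its gain is at least $g$. By the minimality of each $z_{j+1}$, its gain is at least $g/2$ at every $y<z_k$ with $G_A(y)\ge g$. If $k<2N$, the stopping condition extends this conclusion to $y\ge z_k$, and (a) holds.

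If $k=2N$, then $|A|=|A'|\ge2N$, because the $b_j$ are distinct. Take $\mathcal Y'=\{y\in\mathcal Y:y\ge z_{2N}\}$ and $U=\{b_{N+1},\dots,b_{2N}\}$. Then (14) gives (b). □

## Appendix E: Proof of Lemma 2

*Proof of Lemma 2.* Let $\mathbb E_t$ denote expectation given the past and $x_t$. Define $c_{i,t}$ as in step 4, with $\ell(x_t,\cdot)$ in place of $\hat\ell_t$, and put $\bar c_{i,t}=\sum_vq_{i,t}(v)c_{i,t}(v)$.

Constant rules belong to $\Phi_i$, so $q_{i,t}(b)>0$ for every $b\in S_i$. By (4), each action that has a positive coefficient in $\hat c_{i,t}$ is played with positive probability. Thus $\mathbb E_t\hat c_{i,t}(v)=c_{i,t}(v)$. Using (4) again,

$$\begin{aligned}
\mathbb E_t\sum_vq_{i,t}(v)\hat c_{i,t}(v)^2&\le\sum_{a\in A_i}\frac{p_t(a)^2}{\tilde p_t(a)}+\sum_{b\in S_i}\frac{q_{i,t}(b)\,p_t(A_i)^2}{\tilde p_t(b)}\\
&\le(2+4D|S_i|)\,p_t(A_i)\le6D|S_i|\,p_t(A_i),
\end{aligned}$$

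where terms with zero numerator are omitted.

For nonnegative losses, exponential weights with rate $\eta_i$ has regret at most $(\ln|\Phi_i|)/\eta_i$ plus $\eta_i/2$ times the sum of the weighted squared losses. This holds on every sample path, and follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Taking $\eta_i=\eta/|A_i|$ and then expectations, we obtain for every fixed $\phi\in\Phi_i$

$$\mathbb E\sum_t\big(\bar c_{i,t}-c_{i,t}(\phi(y_t))\big)\le\rho_i:=\frac{|A_i|\ln|\Phi_i|}\eta+3D\eta\frac{|S_i|}{|A_i|}\,\mathbb E\sum_tp_t(A_i).\tag{15}$$

There are at most $K(mK)^k$ rules with at most $k$ changes. Hence $r_i\ln|\Phi_i|$ is at most $3NH$ for a slow adviser and at most $2NH$ for a fast one. Both kinds satisfy $r_i|S_i|/|A_i|\le J$. Within each kind, $\sum_i|A_i|\le DK$ and $\sum_ip_t(A_i)\le D$. Therefore

$$\sum_ir_i\rho_i\le\frac{5NHDK}\eta+6D^2J\eta T=B.\tag{16}$$

By the definition of $V_{i,t}$,

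$$\langle V_{i,t}(p_t),\ \ell(x_t,\cdot)\rangle=\bar c_{i,t}-c_{i,t}(\mathrm{stay}).\tag{17}$$

Step 2 thus gives $\sum_ir_i\bar c_{i,t}=\sum_ir_ic_{i,t}(\mathrm{stay})$. Combining this with (15) and (16),

$$\mathbb E\sum_t\sum_ir_i\big(c_{i,t}(\mathrm{stay})-c_{i,t}(\phi_i(y_t))\big)\le B.$$

The left side is that of (5), except that penalties are evaluated at $x_t$ instead of $y_t$. Since $\sum_ir_ip_t(A_i)\le(1+N)D\le2KD$, inequality (2) bounds the difference by $4D$. This proves (5).

Finally, apply (15) to the rules that always stay. By (17) and step 3, the left side of (6) is at most $\frac1{4D}\sum_i\rho_i\le B$. □

## Appendix F: Proof of Proposition 1

*Proof of Proposition 1.* The penalty has the form (1), so it is $\kappa$-persistent. If $N=K$, the claim follows from Theorem 1. Otherwise $N\ge\log_2(2\kappa T)$.

Fix a block $A$ and $g\ge1/T$, and consider the sequence $(z_j,b_j)_{j\le k}$ of Appendix D. Define $G_A^0$ from $\ell^0$, so that $G_A=vG^0_A$. Decreasing differences and (12) give

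$$G^0_A(z_j)\le\min_{a\in A}\ell^0(z_{j+1},a)-\ell^0(z_{j+1},b_j)<\tfrac12G_A^0(z_{j+1}).$$

Since $G^0_A(z_1)\ge g/\kappa$ and $G^0_A(z_k)\le1$, we have $k\le\log_2(2\kappa T)<2N$. Case (a) of Lemma 1 therefore holds for every block and every $g\ge1/T$. These are the only values of $g$ to which Appendix A applies the lemma, so its argument goes through with $\mu=1$. □
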